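# A Ritz method without spurious eigenvalues for affine parametric EVPs on convex parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric generalized eigenvalue problems that depend affinely on $d$ parameters, on an interval that may lie anywhere in the spectrum. We assume that a slightly larger interval never contains more than $N$ eigenvalues, and that the regularized absolute values of the shifted matrices are spectrally equivalent to one fixed matrix. Eigenvalues may cross, enter and leave the interval.

For a compact convex parameter set, we prove that one Ritz subspace of dimension $O(N\log^d(1/\varepsilon))$ reproduces the eigenvalues in the interval for every parameter, with accuracy $\varepsilon$, correct multiplicities and no spurious Ritz values. The bound is independent of the matrix size and of the number of eigenvalues below the interval. On star-shaped parameter sets the statement is false: the Ritz subspace may have to fill a fixed fraction of the whole space, even for $N=1$. There the bound is attained by a reduced pencil that need not be a Ritz projection. The constants are large, and the result on Ritz subspaces is an existence theorem.

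**Keywords:** Ritz method, spectral pollution, interior eigenvalues, reduced basis methods

## 1 Introduction

Denote by $\mathbb S^n$ the real symmetric $n\times n$ matrices and by $\mathbb S^n_{++}$ the positive definite ones. Fix $M\in\mathbb S^n_{++}$, a compact set $S\subset\mathbb R^d$, and $A(\sigma)=A_0+\sum_{m=1}^d\sigma_mA_m$ with $A_m\in\mathbb S^n$. Given $\tau\in\mathbb R$ and $h>0$, we consider the generalized eigenvalue problem: for each $\sigma\in S$, find the eigenpairs
$$A(\sigma)x=\lambda Mx\quad\text{with}\quad \lambda\in\mathcal I:=[\tau-h,\tau+h].\tag{1.1}$$
Interior intervals occur, for example, for defect modes in a band gap. There $\mathcal I$ contains few eigenvalues, whereas the number of eigenvalues below $\mathcal I$ grows with the size of the model.

When (1.1) must be solved for many parameters, one projects it onto a small subspace that is common to all of them. Convergence rates for such methods, and for collocation, usually require a simple eigenvalue or an isolated cluster [1, 8, 9, 19]. Bisch and Hannukainen [5] removed this requirement for an interval $(0,\Lambda)$ at the bottom of the spectrum. Their analysis rests on the positivity of $A(\sigma)-tM$ on the complement of the low eigenvectors of an average matrix. To reach an interior interval in this way, one has to include everything below it.

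The lower eigenvectors cannot simply be discarded. A subspace may contain the wanted eigenvectors exactly and still produce Ritz values in $\mathcal I$ that are far from every eigenvalue. This is known as spectral pollution [12]. For a single operator, Lewin and Séré [13] describe when it is avoided by subspaces that respect a fixed splitting of the space. In (1.1) the spectral splitting rotates with $\sigma$, possibly by a large angle. Other remedies change the extraction procedure [12, 16, 18], so that the reduced problem is no longer an affine symmetric pencil. For indefinite linear systems, reduced bases are stabilized by using a saddle-point structure or a separate test space [7, 17].

In this work we show that the plain Ritz method suffices if $S$ is convex. Assume the spectral equivalence (2.1) below, with constant $\kappa$, and suppose that $\mathcal I$ enlarged by a factor $\rho>1$ never contains more than $N$ eigenvalues. Then there is a subspace $V$ with
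$$\dim V\le C(d,\kappa,\rho)\,N\log^d(1/\varepsilon)$$
whose Ritz values match the eigenvalues on $\mathcal I$ one by one, up to $\varepsilon h$, for all $\sigma\in S$ (Theorem 5.2). More generally, any subspace that approximates the eigenvectors of the enlarged interval well enough can be freed of pollution by multiplying its dimension by a polynomial in $d$ (Theorem 5.1). To our knowledge, these are the first such bounds that do not involve the spectrum below $\mathcal I$. Convexity cannot be weakened to star-shapedness (Theorem 6.1).

The proof surrounds the given subspace by layers in which the pencil is slowly deformed into one that has a fixed splitting. Slow deformation is an idea of Berg [4] and Voiculescu [21]. The main difficulty is to produce the deformation by an actual Ritz projection. For this we construct a positive map of rank two that sends the convex family into the cone over a slightly larger family. This map was suggested by Lempert's retractions of convex domains [11]. We realize it by means of Tverberg's theorem, whose use for scalar compressions comes from [10, 14].

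The article is organized as follows. Section 2 gives definitions and examples. Section 3 studies the deformation, and Section 4 realizes it by a Ritz subspace. Section 5 contains the error analysis and the main theorems. Section 6 gives the counterexample.

## 2 Background

Let $\lambda_1(\sigma)\le\dots\le\lambda_n(\sigma)$ be all eigenvalues of the pencil $(A(\sigma),M)$. In every ordered list of eigenvalues, entries with too small or too large an index are read as $-\infty$ or $+\infty$. For $\rho>1$, let $E_\rho(\sigma)$ be the span of the eigenvectors with eigenvalues in $[\tau-\rho h,\tau+\rho h]$.

### 2.1 Faithful reduced pencils

A *reduced pencil* of size $k$ consists of an affine map $\hat A:\mathbb R^d\to\mathbb S^k$ and a matrix $\hat M\in\mathbb S^k_{++}$. Its eigenvalues are denoted by $\mu_1(\sigma)\le\dots\le\mu_k(\sigma)$. The *Ritz pencil* of a subspace with basis matrix $Q$ is $(Q^TA(\sigma)Q,\,Q^TMQ)$.

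**Definition 2.1.** A reduced pencil is *$\varepsilon$-faithful at $\sigma$* if there is an integer $j_0$ such that, for every $j\in\mathbb Z$,
$$\lambda_j(\sigma)\in\mathcal I\ \text{ or }\ \mu_{j-j_0}(\sigma)\in\mathcal I\quad\Longrightarrow\quad|\lambda_j(\sigma)-\mu_{j-j_0}(\sigma)|\le\varepsilon h.$$

This excludes missing eigenvalues, spurious eigenvalues and wrong multiplicities.

### 2.2 Average matrix

The natural energy matrix for the interval $\mathcal I$ is
$$G(\sigma)=M^{1/2}\big(|M^{-1/2}A(\sigma)M^{-1/2}-\tau I|+hI\big)M^{1/2}.$$
Our standing assumption is that there are $\bar G\in\mathbb S^n_{++}$ and $\kappa\ge1$ with
$$\kappa^{-1}\bar G\preceq G(\sigma)\preceq\bar G\quad\text{for all }\sigma\in S.\tag{2.1}$$
We write $\|x\|_{\bar G}^2=x^T\bar Gx$ and measure the quality of a subspace $V$ by
$$e_\rho(\sigma,V)=\max_{x\in E_\rho(\sigma),\ \|x\|_{\bar G}\le1}\ \min_{v\in V}\|x-v\|_{\bar G}.$$

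In proofs we replace $A$ by $h^{-1}(M^{-1/2}AM^{-1/2}-\tau I)$ and transform $\bar G$ accordingly. Thus we may assume
$$M=I,\qquad\tau=0,\qquad h=1,\qquad G(\sigma)=|A(\sigma)|+I.\tag{2.2}$$
Functions of $A(\sigma)$ then commute with $G(\sigma)$. By (2.1), their operator norms satisfy
$$\|f(A(\sigma))\|_{\bar G}\le\sqrt\kappa\,\max_j|f(\lambda_j(\sigma))|.\tag{2.3}$$

**Example 2.1.** Suppose, as in [5], that $\alpha\bar A\preceq A(\sigma)\preceq\beta\bar A$ with $\bar A\in\mathbb S^n_{++}$ and $\alpha>0$. For $\lambda,\tau\ge0$ we have
$$|\lambda-\tau|+h\le\lambda+\tau+h\le(1+2\tau/h)(|\lambda-\tau|+h).$$
Hence (2.1) holds with $\bar G=\beta\bar A+(\tau+h)M$ and $\kappa=(1+2\tau/h)\beta/\alpha$. This covers finite element discretizations of uniformly elliptic diffusion problems, with $\kappa$ independent of the mesh and of the domain.

**Example 2.2.** Suppose that $\pm(A(\sigma)-\bar A)\preceq bhM$, as for a Schrödinger operator with a bounded parametric potential. In the normalization (2.2), the matrices $A(\sigma)^2+I$ and $\bar A^2+I$ bound each other up to the factor $(1+b)^2$. Since the square root is operator monotone, (2.1) holds with $\kappa=\sqrt2(1+b)^2$ for every $\tau$.

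### 2.3 Two results from convex geometry

We use the following theorems in a real affine space of dimension at most $k$.

*Tverberg's theorem* [20]. Any $(k+1)g$ points, with repetitions allowed, can be divided into $g$ groups whose convex hulls have a common point.

*Bárány's theorem* [2]. If a point lies in the convex hull of each of $k+1$ sets, then it is a convex combination of $k+1$ points, one from each set.

## 3 Slow deformation of a pencil

In Sections 3 and 4 we work in a finite dimensional real inner product space $H$. The orthogonal projection onto $X$ is $P_X$, and $B_X=P_XB|_X$ is the compression of $B$ to $X$. We say that $B\succeq c$ on $X$ if $\langle Bx,x\rangle\ge c\|x\|^2$ for all $x\in X$.

Let $\mathcal L$ be a linear space of self-adjoint operators with $I\in\mathcal L$ and $\dim\mathcal L\le D$, where $D\ge2$. For a subspace $U$, put $\mathcal LU=\operatorname{span}\{Bu:B\in\mathcal L,\ u\in U\}$. Then $U\subset\mathcal LU$ and $\dim\mathcal LU\le D\dim U$.

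### 3.1 Monotone families

We first show that a monotone segment has a fixed splitting, up to a small subspace.

**Lemma 3.1.** Let $F_0,F_1$ be self-adjoint with norms at most $2$, and put $F_s=(1-s)F_0+sF_1$. Let $g\in(0,1]$. Assume that $F_1-F_0\succeq0$ on $U^\perp$ and that $\|F_sx\|\ge g\|x\|$ for $x\in U^\perp$ and $s\in[0,1]$. Then there are subspaces $H_\pm\subset U^\perp$ such that $\pm F_s\succeq g$ on $H_\pm$ for all $s\in[0,1]$, and
$$\dim(H_++H_-)^\perp\le7g^{-1}\dim U.$$

*Proof.* Put $k=\dim U$. Each $F_s$ has at most $k$ eigenvalues in $(-g,g)$, because the corresponding eigenspace meets $U^\perp$ trivially. Let $n_+(s)$ count its eigenvalues in $[g,\infty)$. By Weyl's inequality, $n_+(s')\le n_+(s)+k$ whenever $\|F_s-F_{s'}\|<2g$. Hence $n_+(1)\le n_+(0)+\lceil3/g\rceil k$.

Let $H_+$ be the intersection of $U^\perp$ with the eigenspace of $F_0$ for $[g,\infty)$. Let $H_-$ be its intersection with the eigenspace of $F_1$ for $(-\infty,-g]$. Monotonicity gives the sign conditions, and these imply $H_+\cap H_-=\{0\}$. Finally,
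$$\dim H_++\dim H_-\ge(n_+(0)-k)+(\dim H-n_+(1)-2k)\ge\dim H-7k/g.\qquad\square$$

### 3.2 The deformed operator

The next lemma joins an operator $B$ to an operator $B'$ that has a fixed splitting. The subspace and the cut-off operators do not depend on $B$ or $B'$.

**Lemma 3.2.** Let $H_\pm$ be subspaces with $H_+\cap H_-=\{0\}$, let $W_0=(H_++H_-)^\perp$, and let $c,\eta\in(0,1]$. There are a subspace $X\supset\mathcal LW_0$ and commuting positive semidefinite operators $\chi,\psi$ on $X$ such that $\chi^2+\psi^2=I$, $\psi=0$ on $\mathcal LW_0$,
$$\dim X\le2D^J\dim W_0\quad\text{with}\quad J\le800/(c^2\eta),$$
and the following holds. Let $B,B'\in\mathcal L$ satisfy $\|B\|\le1$, $\|B'\|\le2$ and

- (a) $\pm B'\succeq c$ on $H_\pm$;
- (b) $\|((1-s)B+sB')y\|\ge c\|y\|$ for $y\perp W_0$ and $s\in[0,1]$.

Then $\tilde B=\chi B_X\chi+\psi B'_X\psi$ satisfies
$$\|Bx\|+\|\psi x\|\le5c^{-1}\|\tilde Bx\|+\eta\|x\|\quad\text{for all }x\in X.\tag{3.1}$$
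If $B'=B$, then (3.1) also holds with $\chi=I$ and $\psi=0$, that is, with $\tilde B=B_X$.

*Proof.* Put $m=\lceil21/c\rceil$, $w=\lceil35/(c\eta)\rceil$, $J=mw$ and $W_{j+1}=\mathcal LW_j$. Let $X_\pm\subset H_\pm$ be the images of $W_J\ominus W_0$ under the two projections of the direct sum $H_++H_-$. Set $X=W_0+X_++X_-$. Then $W_J\subset X$ and $\dim X\le2\dim W_J$.

Divide $X$ into the orthogonal layers
$$L_0=W_0,\qquad L_j=W_j\ominus W_{j-1}\quad(0<j<J),\qquad L_J=X\ominus W_{J-1}.$$
By self-adjointness, compressions to $X$ of elements of $\mathcal L$ are block tridiagonal in these layers. Moreover, $\mathcal LL_j\subset X$ for $j<J$.

Let $\theta_j$ equal $0$ for $j\le w$, equal $\pi/2$ for $j\ge(m-1)w$, and be linear in between. Define $\chi=\cos\theta_j$ and $\psi=\sin\theta_j$ on $L_j$. Then $\tilde B$ is block tridiagonal and $\|\tilde B\|\le2$.

We localize as in the IMS formula [6]. For $0\le i\le m$, let $\phi_i$ act on $L_j$ as the scalar $\phi_i(j)=\cos(\pi(j-iw)/(2w))$ if $|j-iw|<w$, and as zero otherwise. Then
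$$\sum_i\phi_i^2=I,\qquad\sum_i(\phi_i(j+1)-\phi_i(j))^2\le\Big(\frac\pi{2w}\Big)^2.$$
The $j$th component of $(\tilde B\phi_i-\phi_i\tilde B)x$ is $\sum_{k=j\pm1}(\phi_i(k)-\phi_i(j))\tilde B_{jk}x_k$. Consequently,
$$\Big(\sum_i\|\tilde B\phi_ix\|^2\Big)^{1/2}\le R:=\|\tilde Bx\|+\frac7w\|x\|.\tag{3.2}$$

Put $y=\phi_ix$. For $i=0$ we have $\tilde By=By$.

For $0<i<m$, both $y$ and its images under $\mathcal L$ lie in the layers $|j-iw|\le w$. There $|\theta_j-\theta_{iw}|\le\delta:=\pi/(2(m-2))$. Therefore
$$\|\tilde By-(\cos^2\theta_{iw}\,B+\sin^2\theta_{iw}\,B')y\|\le2\delta(\|B\|+\|B'\|)\|y\|\le\tfrac c2\|y\|.$$
Since $y\perp W_0$, assumption (b) gives $\|\tilde By\|\ge\frac c2\|y\|$.

For $i=m$ we have $\tilde By=P_XB'y$ and $y=y_++y_-$ with $y_\pm\in X_\pm$. By (a) and the parallelogram law,
$$\langle\tilde By,y_+-y_-\rangle\ge c(\|y_+\|^2+\|y_-\|^2)\ge c\|y\|\,\|y_+-y_-\|.$$
Thus $\|\tilde By\|\ge c\|y\|$.

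Inserting these bounds in (3.2) yields $\|B\phi_0x\|\le R$ and $\|(I-\phi_0^2)^{1/2}x\|\le2R/c$. On each layer, $1-\phi_0$ and $\psi$ are at most $(1-\phi_0^2)^{1/2}$. Hence $\|Bx\|+\|\psi x\|\le5R/c$, which gives (3.1). If $B'=B$, the same three cases hold with all $\theta_j=0$. $\square$

## 4 Stable Ritz subspaces

Throughout this section, $\mathcal K\subset\mathcal L$ is compact and convex, $\gamma\in(0,1]$, and $V_0$ is a subspace such that
$$\|B\|\le1\quad\text{and}\quad\|Bx\|\ge\gamma\|x\|\qquad\text{for all }B\in\mathcal K,\ x\perp V_0.\tag{4.1}$$
The elements of $\mathcal K$ may be singular, and their inertia may vary. The set
$$\mathcal K^+=\{B+tI:B\in\mathcal K,\ |t|\le\gamma/2\}$$
is again compact and convex. Its elements have norm at most $3/2$ and satisfy the lower bound in (4.1) with $\gamma/2$.

### 4.1 Ordered subspaces and scalar compressions

**Definition 4.1.** Let $r>1$. A subspace $U$ is *$r$-ordered* if there are $F_0=a_0B_0$ and $F_1=a_1B_1$, with $B_i\in\mathcal K^+$, $a_i\ge0$ and $a_0+a_1=1$, such that
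$$F_1-F_0\succeq0\quad\text{and}\quad F_1-rF_0\succeq0\qquad\text{on }U^\perp.\tag{4.2}$$

Put $r_0=1+\gamma/2$. Every subspace is $r_0$-ordered: take any $B\in\mathcal K$, $F_0=\frac12(B-\frac\gamma2I)$ and $F_1=\frac12(B+\frac\gamma2I)$.

When (4.2) cannot be satisfied, duality provides large subspaces on which all of $\mathcal L$ compresses to scalars.

**Lemma 4.1.** Let $r>1$ and $m\in\mathbb N$. Assume that no subspace of dimension at most $10D^4m$ is $r$-ordered. Then there are linear functionals $\ell_\pm$ on $\mathcal L$ and linear maps $\Gamma_\pm:\mathbb R^m\to H$ such that
$$\Gamma_\pm^*B\Gamma_\pm=\ell_\pm(B)I,\qquad\Gamma_+^*B\Gamma_-=0\qquad(B\in\mathcal L),\tag{4.3}$$
$$\ell_-(I)=1,\qquad0<-\ell_-(B)<\ell_+(B)<-r\,\ell_-(B)\qquad(B\in\mathcal K^+).\tag{4.4}$$

*Proof.* Write $\omega_x(B)=\langle Bx,x\rangle$. Fix $U$ with $\dim U\le10D^4m$, and let $\mathcal C$ be the cone of elements of $\mathcal L$ that are positive semidefinite on $U^\perp$.

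As $F_0,F_1$ range over all pairs of the form allowed in Definition 4.1, the pairs $(F_1-F_0,F_1-rF_0)$ form a compact convex set. By assumption it is disjoint from the closed cone $\mathcal C\times\mathcal C$. Strict separation gives functionals $f,g$, nonnegative on $\mathcal C$, with
$$f(F_1-F_0)+g(F_1-rF_0)<0.$$
The choices $(F_0,F_1)=(0,B)$ and $(B,0)$ show that $g(B)<-f(B)<rg(B)$ on $\mathcal K^+$. In particular, $g>0>f$ there.

The functionals $\omega_x$ with $x\in U^\perp$ and $\|x\|=1$ form a compact subset of the hyperplane $\{\omega:\omega(I)=1\}$. The convex cone that they generate is therefore closed, and it equals the dual cone of $\mathcal C$. By Carathéodory's theorem, each of $f,g$ is a sum of at most $D$ functionals $\omega_x$ with $x\in U^\perp$. Thus $f(I)>0$, and the pair $(\ell_+,\ell_-)=(rg,f)/f(I)$ satisfies (4.4). The vectors $x$ used here span a subspace $Y\subset U^\perp$ of dimension at most $2D$.

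Repeat this $(2D+1)2Dm\le5D^2m$ times, with $U=\mathcal L(Y_1+\dots+Y_{i-1})$ in step $i$. The dimension of $U$ stays below $10D^4m$. The spaces $Y_i$ are mutually orthogonal with respect to every $B\in\mathcal L$.

Apply Tverberg's theorem to the resulting pairs of functionals. We obtain $2Dm$ groups whose convex hulls share a pair $(\ell_+,\ell_-)$. This pair satisfies (4.4), since these conditions are convex. Let $Z_j$ be the sum of the spaces $Y_i$ in group $j$. For every $j$, both functionals $\ell_\pm/\ell_\pm(I)$ lie in the convex hull of $\{\omega_x:x\in Z_j,\ \|x\|=1\}$.

These sets lie in an affine space of dimension at most $D-1$. Fix a sign and apply Bárány's theorem to $D$ of them. It gives $\ell_\pm=\sum_jt_j\omega_{x_j}$ with $t_j\ge0$ and one vector $x_j$ from each chosen $Z_j$. The cross terms vanish, so $x=\sum_j\sqrt{t_j}\,x_j$ satisfies $\omega_x=\ell_\pm$. Using $2m$ disjoint batches of $D$ groups, $m$ for each sign, we obtain the columns of $\Gamma_+$ and $\Gamma_-$. $\square$

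### 4.2 Construction of the subspace

We now choose $r$ nearly maximal, so that Definition 4.1 and Lemma 4.1 can be used together. On the resulting subspace, the projected residual controls the true residual.

**Theorem 4.1.** Let $\mathcal K\subset\mathcal L$ be compact and convex, assume (4.1), and let $\eta\in(0,1]$. There is a subspace $V\supset V_0$ with $\dim V\le D^p\dim V_0$ such that
$$\|Bv\|\le4000\,\gamma^{-5}\|P_VBv\|+\eta\|v\|\quad\text{for all }B\in\mathcal K,\ v\in V.\tag{4.5}$$
Here $p\le C\gamma^{-9}\eta^{-1}$ with an absolute constant $C$.

*Proof.* We may assume $k_0=\dim V_0\ge1$. Put $c=\gamma^3/16$ and $\eta'=\gamma\eta/10$, and let $J$ be the exponent of Lemma 3.2 for $c$ and $\eta'$. Choose an integer $p_0=O(\gamma^{-7}\eta^{-1})$ such that
$$10D^4(D+1)\cdot224\gamma^{-2}D^J\le D^{p_0}\quad\text{for all }D\ge2.\tag{4.6}$$
Set $k_j=D^{jp_0}k_0$. Let $j_*=O(\gamma^{-2})$ be the least integer with $r_0^{j_*+1}>9/\gamma^2$.

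*Step 1: the almost definite case.* Suppose that some $B_*\in\mathcal K$ has at most $k_{j_*}$ eigenvalues in $(-\infty,-\gamma]$. By (4.1), it has at most $k_0$ in $(-\gamma,\gamma)$. Let $U_0$ be spanned by $V_0$ and all these eigenvectors, so that $\dim U_0\le3k_{j_*}$. Put $U_{i+1}=\mathcal LU_i$.

If $B\in\mathcal K$ satisfies $B\succeq0$ on $U_i^\perp$, then $B\succeq\gamma^2$ on $U_{i+1}^\perp$. Indeed, the compression of $B$ to $U_i^\perp$ lies between $0$ and $I$, and it agrees with $B$ on $U_{i+1}^\perp$. Hence $\langle Bx,x\rangle\ge\|Bx\|^2\ge\gamma^2\|x\|^2$ there.

We have $B_*\succeq\gamma^2$ on $U_0^\perp$. Any $B\in\mathcal K$ is reached from $B_*$ within $\mathcal K$ in $i=\lceil2/\gamma^2\rceil$ steps of norm at most $\gamma^2$. By induction, $B\succeq\gamma^2$ on $U_i^\perp$. The last assertion of Lemma 3.2, with $H_+=U_i^\perp$ and $H_-=\{0\}$, proves the theorem with $V=X$.

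The same argument applies to $-\mathcal K$. We may therefore assume that every $B\in\mathcal K$ has more than $k_{j_*}$ eigenvalues in each of $(-\infty,-\gamma]$ and $[\gamma,\infty)$.

*Step 2: choice of $r$.* Let $U$ be $r$-ordered with $\dim U\le k_{j_*}$. By Step 1, there are unit vectors $x,y\in U^\perp$ with $\langle B_0x,x\rangle\ge\gamma/2$ and $\langle B_1y,y\rangle\le-\gamma/2$. Testing (4.2) with them gives $3a_1\ge r\gamma a_0$ and $3a_0\ge\gamma a_1$. Hence
$$r\le9/\gamma^2,\qquad a_0,a_1\ge\gamma/4.\tag{4.7}$$

The statement that some subspace of dimension at most $k_j$ is $r_0^{j+1}$-ordered is thus true for $j=0$ and false for $j=j_*$. Choose $j<j_*$ such that it is true for $j$ and false for $j+1$. Put $r=r_0^{j+1}$ and fix corresponding $U,F_0,F_1$. Replace $U$ by $U+V_0$, so that $\dim U\le2k_j$ and (4.2) still holds.

By convexity and (4.7), each $F_s$ belongs to $a\mathcal K^+$ for some $a\in[\gamma/4,1]$. Lemma 3.1 applies with $g=\gamma^2/8$ and gives $H_\pm$. Let $W_0,X,\chi,\psi$ be given by Lemma 3.2 for $c$ and $\eta'$. Then $U\subset W_0$ and $\dim X\le224\gamma^{-2}D^Jk_j$.

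By (4.6), Lemma 4.1 applies with $r_0r$ in place of $r$ and with $m=(D+1)\dim X$. Let $\ell_\pm$ and $\Gamma_\pm$ be as in that lemma.

*Step 3: a map of rank two.* Let $B\in\mathcal K$. By (4.3), $|\ell_\pm(B)|\le\ell_\pm(I)$. Applying (4.4) to $B+\frac\gamma2I$ gives
$$r_0\,\ell_+(B)\le\ell_+(B+\tfrac\gamma2I)<-r_0r\,\ell_-(B+\tfrac\gamma2I)<-r_0r\,\ell_-(B).$$
Together with $\ell_-(B+\frac\gamma2I)<0<\ell_+(B-\frac\gamma2I)$, this shows
$$-\ell_-(B)<\ell_+(B)<-r\,\ell_-(B),\qquad\tfrac\gamma2\le-\ell_-(B)\le1,\qquad\ell_+(I)\le\tfrac{2r}\gamma.\tag{4.8}$$
Define $T:\mathcal L\to\mathcal L$ by
$$TB=\frac{\ell_+(B)(F_1-F_0)+\ell_-(B)(F_1-rF_0)}{r-1}.\tag{4.9}$$
Collecting terms, we also have
$$TB=\frac{\ell_+(B)+\ell_-(B)}{r-1}\,F_1-\frac{\ell_+(B)+r\ell_-(B)}{r-1}\,F_0.$$
For $B\in\mathcal K$, the coefficients of $F_1$ and $F_0$ are positive by (4.8), and their sum is $-\ell_-(B)$. Thus $TB=|\ell_-(B)|F_s$ for some $s\in[0,1]$.

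It follows that $\|TB\|\le3/2$ and $\pm TB\succeq c$ on $H_\pm$. By convexity, every convex combination of $B$ and $TB$ lies in $a\mathcal K^+$ for some $a\ge\gamma^2/8$. Hence $B$ and $B'=TB$ satisfy (a) and (b) of Lemma 3.2. Finally, (4.8) and (4.9) give
$$\|TI\|\le\frac r{r-1}\Big(\frac3\gamma+\frac32\Big)\le\frac{16}{\gamma^2}.\tag{4.10}$$

*Step 4: realization by a subspace.* Put $X'=X\ominus W_0\subset U^\perp$. The spaces $\{z\in\mathbb R^m:\Gamma_\pm z\perp\mathcal LX\}$ have dimension at least $m-D\dim X=\dim X$. After composing with isometries, we may therefore regard $\Gamma_\pm$ as maps from $X'$ into $(\mathcal LX)^\perp$ that satisfy (4.3).

By (4.2), the compressions $C_+=(F_1-F_0)_{X'}$ and $C_-=(F_1-rF_0)_{X'}$ are positive semidefinite. Since $\psi X\subset X'$, we can define
$$\Psi=\frac{\Gamma_+C_+^{1/2}+\Gamma_-C_-^{1/2}}{\sqrt{r-1}},\qquad\Phi=\chi+\Psi\psi,\qquad V=\Phi X.$$
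By (4.3) and (4.9), $\Psi^*B\Psi=(TB)_{X'}$ for all $B\in\mathcal L$. The range of $\Psi$ is orthogonal to $\mathcal LX$, so
$$\Phi^*B\Phi=\chi B_X\chi+\psi(TB)_X\psi=\tilde B.$$
The map $\Phi$ is the identity on $W_0$. Hence $V\supset V_0$, and $\dim V\le\dim X\le k_{j_*}$.

By (4.10), $\|\Psi\|\le4/\gamma$. As $0\preceq I-\chi\preceq\psi$ and these operators commute, we obtain $\|\Phi\|\le5/\gamma$ and $\|\Phi x-x\|\le5\gamma^{-1}\|\psi x\|$. For $B\in\mathcal K$ and $v=\Phi x$, estimate (3.1) now gives
$$\|Bv\|+\|x-v\|\le\frac{10}\gamma\big(\|Bx\|+\|\psi x\|\big)\le\frac{50}{\gamma c}\|\tilde Bx\|+\eta\|x\|.$$
Here $\eta\|x\|\le\eta\|v\|+\|x-v\|$ and $\|\tilde Bx\|=\|\Phi^*P_VBv\|\le5\gamma^{-1}\|P_VBv\|$. This proves (4.5). $\square$

## 5 Error analysis

We return to (1.1), normalized as in (2.2), and fix $\rho\in(1,2]$. From now on $H$ is $\mathbb R^n$ with the $\bar G$-inner product. Define
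$$B(\sigma,t)=\tfrac12\bar G^{-1}(A(\sigma)-tI),\qquad\rho_1=\frac{1+\rho}2,\qquad\gamma=\frac{\rho-1}{24\kappa}.$$
The operators $B(\sigma,t)$ are self-adjoint on $H$. Together with $I$, they span a space $\mathcal L$ of dimension at most $D=d+3$. Let $\Pi=\Pi(\sigma)$ be the spectral projector of $A(\sigma)$ onto $E_\rho(\sigma)$. By (2.3), both $\Pi$ and $I-\Pi$ have norm at most $\sqrt\kappa$.

### 5.1 From stability to eigenvalue error

We begin by verifying (4.1).

**Lemma 5.1.** Let $\sigma\in S$, $|t|\le\rho_1$ and $B=B(\sigma,t)$. Then $\|B\|\le3/4$ and $\|Bx\|\ge2\gamma\|(I-\Pi)x\|$ for all $x$. If $e_\rho(\sigma,V_0)\le1/2$, then $\|Bx\|\ge\gamma\|x\|$ for $x\perp V_0$.

*Proof.* The first bound follows from $|\lambda-t|\le\frac32(|\lambda|+1)$ and (2.1). For $|\lambda|>\rho$ we have $|\lambda-t|\ge\frac{\rho-1}6(|\lambda|+1)$. Using (2.1) twice,
$$\|Bx\|\ge\frac{\|(A(\sigma)-tI)x\|_{G(\sigma)^{-1}}}{2\sqrt\kappa}\ge\frac{\rho-1}{12\sqrt\kappa}\|(I-\Pi)x\|_{G(\sigma)}\ge2\gamma\|(I-\Pi)x\|.$$
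If $x\perp V_0$, then $|\langle x,u\rangle|\le\frac12\|x\|\|u\|$ for all $u\in E_\rho(\sigma)$. Hence $\|(I-\Pi)x\|\ge\operatorname{dist}(x,E_\rho(\sigma))\ge\frac12\|x\|$. $\square$

Next we show that a consistent and stable reduced pencil is faithful, with quadratic accuracy.

**Lemma 5.2.** Fix $\sigma\in S$ and subspaces $V_0\subset Y$. Consider a reduced pencil posed on $Y$, and let $\hat B=\hat B(t)$ be the operator on $Y$ that represents the form $\frac12(\hat A(\sigma)-t\hat M)$. Assume that, for $|t|\le\rho_1$ and $B=B(\sigma,t)$,
$$\hat Bv=P_YBv\quad(v\in V_0),\qquad\|By\|\le C_1\|\hat By\|+\gamma\|y\|\quad(y\in Y).\tag{5.1}$$
There are $e_0,C>0$, depending only on $\kappa,\rho,C_1$, such that the pencil is $Ce^2$-faithful at $\sigma$ whenever $e:=e_\rho(\sigma,V_0)\le e_0$.

*Proof.* Write $E=E_\rho(\sigma)$ and $P=P_{V_0}$, and assume $2\sqrt\kappa\,e\le1$. Then $\Pi P|_E$ differs from the identity by at most $1/2$. Define
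$$Z=(I-\Pi)P(\Pi P|_E)^{-1}:E\to\ker\Pi.$$
This operator satisfies $\|Z\|\le2\sqrt\kappa\,e$, and $w+Zw\in V_0$ for all $w\in E$.

Every $y\in Y$ has the unique decomposition $y=w+Zw+y'$, with $w=\Pi y$ and $y'\in Y':=Y\cap\ker\Pi$. Here $\|w\|\le\sqrt\kappa\|y\|$ and $\|y'\|\le2\sqrt\kappa\|y\|$. The spaces $E$ and $\ker\Pi$ are orthogonal with respect to $B$. Thus the first condition in (5.1) gives
$$\langle\hat By,y\rangle=\langle Bw,w\rangle+\langle BZw,Zw\rangle+2\langle BZw,y'\rangle+\langle\hat By',y'\rangle.\tag{5.2}$$

Let $u\in Y'$. By Lemma 5.1 and (5.1), $\|\hat Bu\|\ge\gamma C_1^{-1}\|u\|$. On the other hand, $\langle\hat Bu,y\rangle=\langle BZw,u\rangle+\langle\hat Bu,y'\rangle$, so that
$$\|\hat Bu\|\le2\kappa e\|u\|+2\sqrt\kappa\,\|\hat B_{Y'}u\|.$$
For small $e_0$, the block $\hat B_{Y'}$ therefore has a uniformly bounded inverse. In particular, its inertia is the same for all $|t|\le\rho_1$.

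Let $\Sigma_t$ be the Schur complement of this block in (5.2), regarded as a quadratic form on $E$. Since $\|w\|^2\le3\kappa\,w^Tw$ on $E$, we obtain
$$|2\Sigma_t(w)-w^T(A(\sigma)-tI)w|\le\delta\,w^Tw,\qquad\delta=Ce^2.$$
Decrease $e_0$ so that $\delta<(\rho-1)/2$.

Let $\nu(t)$ and $\hat\nu(t)$ count the $\lambda_j$ and the $\mu_j$ that are less than $t$. By Sylvester's law of inertia, $\hat\nu(t)$ is the sum of the negative indices of $\hat B_{Y'}$ and $\Sigma_t$. Hence there is an integer $j_0$ with
$$\nu(t-\delta)\le\hat\nu(t)+j_0\le\nu(t+\delta)\quad\text{for all }|t|\le\rho_1.$$
For every $j$ and every such $t$, this means
$$\lambda_j<t-\delta\ \Longrightarrow\ \mu_{j-j_0}<t\ \Longrightarrow\ \lambda_j<t+\delta.$$
If $\lambda_j\in[-1,1]$, take $t\downarrow\lambda_j+\delta$ and $t=\lambda_j-\delta$. If $\mu_{j-j_0}\in[-1,1]$, take $t\downarrow\mu_{j-j_0}$ and $t=\mu_{j-j_0}$. In both cases $|\lambda_j-\mu_{j-j_0}|\le\delta$. $\square$

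**Theorem 5.1.** Assume (2.1) and let $\rho\in(1,2]$. There are $p,C,e_0>0$, depending only on $\kappa$ and $\rho$, with the following property. Let $V_0$ be any subspace with $e_\rho(\sigma,V_0)\le e_0$ for all $\sigma\in S$.

(i) If $S$ is convex, there is a subspace $V\supset V_0$ with
$$\dim V\le(d+3)^p\dim V_0$$
whose Ritz pencil is $Ce_\rho(\sigma,V_0)^2$-faithful at every $\sigma\in S$.

(ii) If $S$ is star-shaped with respect to $\sigma_0\in S$, the same size and accuracy are attained by a reduced pencil of the form
$$\hat A(\sigma)=Q_1^TA(\sigma)Q_1+Q_2^TA(\sigma_0)Q_2,\qquad\hat M=Q_1^TMQ_1+Q_2^TMQ_2.\tag{5.3}$$

*Proof.* (i) The set $\mathcal K=\{B(\sigma,t):\sigma\in S,\ |t|\le\rho_1\}$ is compact and convex. It satisfies (4.1) by Lemma 5.1. Theorem 4.1 with $\eta=\gamma$ gives a subspace $V$ such that (5.1) holds for $Y=V$ and $\hat B=B_V$. Lemma 5.2 gives the claim.

(ii) Apply Lemma 3.1 with $F_0=B(\sigma_0,\rho_1)$, $F_1=B(\sigma_0,-\rho_1)$, $U=V_0$ and $g=\gamma$. Then apply Lemma 3.2 with $c=\eta=\gamma$, $B=B(\sigma,t)$ and $B'=B(\sigma_0,t)$. Condition (b) follows from Lemma 5.1, because the segment from $\sigma$ to $\sigma_0$ lies in $S$.

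Let $Q$ be a basis matrix of $X$. The operator $\tilde B$ represents (5.3) with $Q_1=\chi Q$ and $Q_2=\psi Q$, and $\hat M$ is positive definite since $\chi^2+\psi^2=I$. The first condition in (5.1) holds because $\psi$ vanishes on $\mathcal LV_0$. The second follows from (3.1). Lemma 5.2 completes the proof. $\square$

**Remark 5.1.** Only the significant parameters enter the factor in (i). Suppose that $\pm\sum_{m>d_0}\sigma_mA_m\preceq\delta_0\bar G$ on $S$, as for the tail of a Karhunen–Loève expansion. Apply Theorem 4.1 to the truncated family, with $\gamma/2$ in place of both $\gamma$ and $\eta$. For the full family, the term $\frac\gamma2\|v\|$ then grows by at most $(C_1+1)\delta_0\|v\|$. Hence, if $\delta_0$ is small in terms of $\kappa$ and $\rho$, statement (i) holds with $d_0$ in place of $d$.

### 5.2 Convergence rate

It remains to find a small subspace $V_0$. As in [5], we use polynomial interpolation in the parameter. We apply it to a smooth spectral filter, so that eigenvectors at sample points suffice.

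**Lemma 5.3.** Assume (2.1) and let $L\ge1$. There are an integer $q\le CL$ and points $\sigma^{(1)},\dots,\sigma^{(K)}\in S$, with $K\le\binom{q+d}d$, such that $V_0=\sum_iE_\rho(\sigma^{(i)})$ satisfies
$$e_{\rho_1}(\sigma,V_0)\le(1+K)(1+\sqrt\kappa)\,e^{-L}\quad\text{for all }\sigma\in S.$$
The constant $C$ depends only on $\kappa$ and $\rho$.

*Proof.* By (2.1), the singular values of $R=\bar G^{-1/2}(A(\sigma)-\mathrm iI)\bar G^{-1/2}$ lie in $[(\sqrt2\kappa)^{-1},1]$. Therefore, with $R^*$ the conjugate transpose,
$$R^{-1}=\sum_{j\ge0}(I-R^*R)^jR^*.$$
The $j$th term is a polynomial in $\sigma$ of degree at most $2j+1$. On $S$, its spectral norm is at most $(1-\frac1{2\kappa^2})^j$.

The Cayley transform $U=(A(\sigma)+\mathrm iI)(A(\sigma)-\mathrm iI)^{-1}$ satisfies $\bar G^{1/2}U\bar G^{-1/2}=I+2\mathrm iR^{-1}\bar G^{-1}$, and $\bar G\succeq I$. Thus $U=\sum_jU_j$ with polynomials $U_j$ of degree at most $j$ and
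$$\sum_j\xi^j\sup_{\sigma\in S}\|U_j(\sigma)\|_{\bar G}\le C_0,$$
where $\xi,C_0>1$ depend only on $\kappa$. The same holds for the complex conjugate $U^{-1}$. Multiplying the series gives such an expansion of $U^{\pm k}$, with bound $C_0^k$.

The map $\lambda\mapsto(\lambda+\mathrm i)/(\lambda-\mathrm i)$ sends $[-\rho_1,\rho_1]$ and $[-\rho,\rho]$ to two concentric arcs of the unit circle. Convolve the indicator of the arc midway between them with the normalized kernel $\cos^{2m}(\theta/2)$. For some $m\le CL$, the result is a trigonometric polynomial $0\le f\le1$ of degree $m$ that is within $e^{-L}$ of $1$ on the smaller arc and of $0$ outside the larger one.

The coefficients of $f$ have modulus at most one. So the real matrix $F(\sigma)=f(U(\sigma))$ is within $(2m+1)C_0^m\xi^{-q}$ of a polynomial of degree $q$ on $S$. This is at most $e^{-L}$ for some $q\le CL$.

Let $K$ be the dimension of the space of polynomials of degree at most $q$ restricted to $S$. Choose points $\sigma^{(i)}\in S$ that maximize the modulus of its Vandermonde determinant. By Cramer's rule, the Lagrange polynomials $l_i$ satisfy $|l_i|\le1$ on $S$. Hence
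$$\Big\|F(\sigma)-\sum_il_i(\sigma)F(\sigma^{(i)})\Big\|_{\bar G}\le(1+K)e^{-L}.$$
Let $x\in E_{\rho_1}(\sigma)$ with $\|x\|_{\bar G}\le1$. By (2.3), $x$ is within $\sqrt\kappa\,e^{-L}$ of $F(\sigma)x$, and each $F(\sigma^{(i)})x$ is within $\sqrt\kappa\,e^{-L}$ of $E_\rho(\sigma^{(i)})$. Adding the errors gives the claim. $\square$

We can now state the main result.

**Theorem 5.2.** Assume (2.1), let $\rho>1$, and suppose that $\dim E_\rho(\sigma)\le N$ for all $\sigma\in S$. Let $\varepsilon\in(0,1/2]$. If $S$ is convex, there is a subspace $V\subset\mathbb R^n$ with
$$\dim V\le C(d,\kappa,\rho)\,N\log^d(1/\varepsilon)$$
whose Ritz pencil is $\varepsilon$-faithful at every $\sigma\in S$. If $S$ is star-shaped, the same size and accuracy are attained by a reduced pencil of the form (5.3).

*Proof.* We may decrease $\rho$ so that $\rho\le2$. Take $V_0$ from Lemma 5.3. Then $\dim V_0\le NK\le CNL^d$ and $e_{\rho_1}(\sigma,V_0)\le CL^de^{-L}$. Choose $L=C'\log(1/\varepsilon)$ with $C'=C'(d,\kappa,\rho)$ sufficiently large, and apply Theorem 5.1 with $\rho_1$ in place of $\rho$. $\square$

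## 6 A counterexample on a star-shaped set

On star-shaped sets, the pencil (5.3) cannot in general be replaced by a Ritz pencil, however large $\rho$ is. The example uses expanding families of matrices obtained from Kazhdan's property (T), as in [15].

**Lemma 6.1.** For every $\zeta>0$ there is an integer $b$ such that, for arbitrarily large $m$, there are orthogonal matrices $U_1,\dots,U_b\in\mathbb R^{m\times m}$ with
$$\Big\|\frac1b\sum_iU_iYU_i^T\Big\|_F\le\zeta\|Y\|_F\quad\text{whenever }\operatorname{tr}Y=0.$$

*Proof.* The group $SL_3(\mathbb Z)$ has property (T), see [3]. Let $\Omega$ be its generating set of twelve elementary matrices. Then there is $c_0>0$ such that, in every unitary representation $\pi$ without nonzero invariant vectors, the operator $\frac12I+\frac1{24}\sum_{g\in\Omega}\pi(g)$ has norm at most $1-c_0$.

For a prime $q$, the group acts doubly transitively on the projective plane over $\mathbb F_q$. Its orthogonal representation on the functions with mean zero has dimension $m=q^2+q$ and is irreducible over $\mathbb C$. By Schur's lemma, the induced action by conjugation fixes no nonzero matrix of trace zero. The $l$th power of the operator above is then an average of $b=24^l$ orthogonal conjugations. It suffices to choose $l$ with $(1-c_0)^l\le\zeta$. $\square$

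**Theorem 6.1.** For every $\rho>1$ there are $d$ and a compact star-shaped set $S\subset\mathbb R^d$ such that, for arbitrarily large $n$, some problem (1.1) with $A(S)\subset\mathbb S^n_{++}$ has the following properties.

(i) Assumption (2.1) holds with $\kappa=1+2\rho$, and all spaces $E_\rho(\sigma)$ are contained in one fixed line.

(ii) If the Ritz pencil of $V$ is $1$-faithful at every $\sigma\in S$, then $\dim V\ge n/(128\rho^2)$.

*Proof.* Let $M=I$, $\tau=0$ and $h=1/(2\rho)$. Apply Lemma 6.1 with $\zeta=h^2/8$, and put $n=2m$ and $d=b+1$. Let $u$ be the first coordinate vector of $\mathbb R^n$ and define
$$A_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad X_i=\begin{pmatrix}0&U_i\\U_i^T&0\end{pmatrix},\qquad A_i=X_i-A_0\quad(1\le i\le b),\qquad A_d=-uu^T.$$
Let $S$ be the union of the segments from $0$ to the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$.

For $i\le b$, the matrices $A_0$ and $X_i$ anticommute. Hence $A(s\mathbf e_i)^2=((1-s)^2+s^2)I\succeq\frac12I$, and $E_\rho(s\mathbf e_i)=\{0\}$. On the last segment, $u$ is an eigenvector with eigenvalue $1-s$, and the other eigenvalues are $\pm1$. Since $\|A(\sigma)\|_2\le1$ on $S$, property (i) holds with $\bar G=(1+h)I$.

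Let $V$ be as in (ii), with dimension $k$ and Euclidean orthogonal projector $P$. We have $k\ge1$, because $A(\mathbf e_d)$ has the eigenvalue $0$. For $i\le b$, the spectrum of $A(\mathbf e_i)=X_i$ is $\{\pm1\}$. As $2h<1$, no Ritz value of $X_i$ lies in $[-h,h]$. Thus $\|PX_iP\|_F^2\ge h^2k$.

Let $Y$ be the orthogonal projector in $\mathbb R^m$ onto the span of the upper and lower halves of all vectors in $V$. Its rank is at most $2k$. Since $V$ lies in the range of $\operatorname{diag}(Y,Y)$,
$$h^2k\le\|PX_iP\|_F^2\le2\operatorname{tr}(YU_iYU_i^T).$$
Average over $i$ and split $Y$ into a multiple of the identity and a matrix of trace zero. Lemma 6.1 gives $h^2k\le4k(2k/m+\zeta)$. Therefore $k\ge h^2m/16=n/(128\rho^2)$.

Finally, adding $2I$ to $A(\sigma)$ and taking $\tau=2$ makes the matrices positive definite and preserves (i) and (ii). $\square$

## 7 Conclusion

For affine pencils that satisfy the spectral equivalence (2.1) on a convex parameter set, the size of a faithful Ritz subspace is controlled by the number of eigenvalues near the interval of interest. The spectrum below the interval does not enter, and no separation of eigenvalues is needed. On star-shaped sets this remains true for the pencils (5.3), whereas a Ritz subspace may need a fixed fraction of the whole space.

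Our exponent $p$ in Theorem 5.1 is of order $(\kappa/(\rho-1))^{10}$, so the bounds are far too large to guide a computation, and we have not given an efficient algorithm for the Ritz subspace. It remains open whether the enlargement factor can be made polynomial in $\kappa/(\rho-1)$.
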